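\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thrm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Sg}{\boldsymbol{\Sigma}}
\newcommand{\Sbar}{\bar{\mathbf{S}}}

\title{The Limits of Robust Waterfilling Under\\ Frequency-Coupled Channel Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The robust rate-maximization game has a unique equilibrium under weak interference when the channel error is bounded separately at each frequency. We determine to which uncertainty sets this guarantee extends. Consider any number of users and frequencies, and any compact sets of cross gains on which no gain is identically zero. After the gains are scaled down sufficiently, the equilibrium is unique for all noise levels, power budgets and spectral masks if and only if every set is \emph{separable}: for any given powers, one channel in the set maximizes the interference at all frequencies at once. With two or more frequencies, this excludes every full-dimensional ellipsoid. We then study a single sphere of radius $\epsilon$ across the band. With two users and two frequencies, the ratio of the best to the worst equilibrium sum-rate is unbounded, however small $\epsilon$ is. With many users, zero nominal cross gains, and normalized noise and powers, an $\epsilon^2/2$-equilibrium is found by ignoring interference, while a $c\epsilon^2$-equilibrium is PPAD-hard to find for an absolute constant $c>0$. For nearly spherical ellipsoids, two users suffice for PPAD-hardness at inverse-polynomial accuracy.
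\end{abstract}

\section{Introduction}
Iterative waterfilling lets competing links share a frequency-selective Gaussian interference channel without a controller. Its basic guarantee is that, when the cross gains are small, the rate-maximization game has one equilibrium and the iteration finds it. The required smallness does not depend on the noise, the power budgets or the spectral masks.

Anandkumar, Anandkumar, Lambotharan and Chambers \cite{AALC} extended this guarantee to users who know the cross gains only approximately and maximize their worst-case rates. They place the errors $\Delta F_{rq}(k)$ seen by receiver $q$ in a separate sphere at each frequency $k$:
\begin{equation}\label{eq:sep}
\textstyle\sum_{r\ne q}|\Delta F_{rq}(k)|^2\le\epsilon^2\quad\text{for every }k .
\end{equation}
Estimation errors are often bounded over the whole band instead, for example through the energy of the error in an impulse response. The simplest model of this kind is the \emph{joint sphere}
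\begin{equation}\label{eq:joint}
\textstyle\sum_k\sum_{r\ne q}|\Delta F_{rq}(k)|^2\le\epsilon^2 .
\end{equation}
Since \eqref{eq:joint} is a subset of \eqref{eq:sep}, one might expect the guarantee to carry over.

We answer three questions: i) For which uncertainty sets does weak interference guarantee uniqueness and convergence? ii) When uniqueness fails, how different can the sum-rates of the equilibria be? iii) Can another efficient algorithm take the place of iterative waterfilling?

\subsection{Summary of Main Results}
The main result is a dichotomy (Theorem~\ref{th:main}). It covers all compact uncertainty sets, convex or not, on which no cross gain is identically zero. If every set is separable, the contraction argument of \cite{AALC} applies. If even one set is not, then some noise levels, budgets and masks produce two equilibria and a best-response cycle, whatever the other users' sets are and however small the gains are. Separability is therefore the exact limit to which the guarantee of \cite{AALC} can be extended.

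Next, we give an explicit system with two users, two frequencies and no masks (Theorem~\ref{th:poa}). As one noise parameter tends to zero, its price of anarchy tends to one under \eqref{eq:sep} and to infinity under \eqref{eq:joint}.

Finally, we show that the difficulty is not confined to best-response algorithms. For normalized games with joint spheres and zero nominal cross gains, the best accuracy attainable in polynomial time has order exactly $\epsilon^2$, unless PPAD is solvable in polynomial time (Theorem~\ref{th:sphere}). Two users with small, nearly spherical ellipsoids can simulate any bimatrix game (Theorem~\ref{th:two}). At inverse-polynomial accuracy, this gives PPAD-hardness and an unconditional communication lower bound.

\subsection{Related Work}
Iterative waterfilling for this game goes back to \cite{Yu}. Uniqueness and convergence conditions that involve only the gains appear in \cite{LuoPang,SPB}. The closest work to ours is \cite{AALC}, which applies the robust game model of \cite{AB} to the set \eqref{eq:sep}. The sufficiency half of Theorem~\ref{th:main} is a direct extension of its contraction lemma. Our contribution to that theorem is the converse.

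Parsaeefard and Sharafat \cite{PS} bound the error in the noise-plus-interference vector by a general norm. They remark that the contraction method is unavailable in that generality, and derive uniqueness conditions for independent intervals at each frequency. Parsaeefard, Sharafat and van der Schaar \cite{PSV} treat a ball across frequencies, but its error is added to the observed interference and is not multiplied by the other users' powers. Their condition for that model depends on the noise, and their model of uncertain gains is again per frequency. We know of no earlier necessary condition on the shape of the uncertainty set in this game, and of no hardness result for its equilibria under weak interference.

Separability resembles rectangularity in robust Markov decision processes, whose necessity for tractability is studied in \cite{GSW}. That payoff uncertainty can make an easy game PPAD-hard was shown for zero-sum matrix games in \cite{MAX}. Our computational lower bounds are reductions from the results of \cite{DFHM,CDT,GR}.

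\subsection{Paper Outline}
Sections~\ref{sec:model} and~\ref{sec:game} set up the model and the game. Section~\ref{sec:RE} states the dichotomy. Sections~\ref{sec:eff} and~\ref{sec:comp} treat efficiency and computation, and Section~\ref{sec:concl} concludes. The theorems are proved in the Appendix.

\section{System Model and Preliminaries}\label{sec:model}
\subsubsection*{Notations used}
Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\rho(\cdot)$ is the spectral radius.

There are $Q\ge2$ users and $N$ frequencies. User $q$ has noise levels $\sigma_q^2(k)>0$, a budget $P_q>0$, and masks $p_q^{\max}(k)\ge0$ whose sum exceeds $P_q$. Its admissible allocations form the set
\[
\mathcal{P}_q=\Big\{\p_q:\ 0\le p_q(k)\le p_q^{\max}(k),\ \textstyle\sum_kp_q(k)=P_q\Big\}.
\]
Noise levels and cross gains are normalized by the direct gains. Receiver $q$ knows that its cross gains $\F=(F_{rq}(k))_{r\ne q,\,k}$ lie in a nonempty compact set $\U_q\subset\mathbb{R}_+^{(Q-1)\times N}$. For \eqref{eq:sep} and \eqref{eq:joint}, this set consists of the nonnegative $\F$ whose difference from a nonnegative nominal value satisfies the stated bound.

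Given $\F$ and a profile $\p=(\p_1,\dots,\p_Q)$, define
\begin{align*}
I_q(k;\F,\p)&=\textstyle\sum_{r\ne q}F_{rq}(k)p_r(k),\\
\bar I_q(k;\p)&=\textstyle\max_{\F\in\U_q}I_q(k;\F,\p),\\
\Phi_q(k)&=\sigma_q^2(k)+I_q(k;\F,\p),\\
\Lambda_q(k)&=\Phi_q(k)+p_q(k).
\end{align*}
We call $\Lambda_q(k)$ the \emph{level} of frequency $k$.

The set $\U_q$ is \emph{separable} if, for every $\p\in\mathbb{R}_+^{Q\times N}$, some $\F\in\U_q$ satisfies $I_q(k;\F,\p)=\bar I_q(k;\p)$ for all $k$. Every product of per-frequency sets, such as \eqref{eq:sep}, is separable. For $Q=2$, a set is separable exactly when it has a coordinatewise largest element. Scaling a set by a positive factor does not affect separability.

\section{Robust Game Formulation}\label{sec:game}
\subsection{Robust Game with General Uncertainty Sets}
The rate and the worst-case rate of user $q$ are
\begin{align*}
R_q(\p,\F)&=\textstyle\sum_k\log\big(1+p_q(k)/\Phi_q(k)\big),\\
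W_q(\p)&=\textstyle\min_{\F\in\U_q}R_q(\p,\F).
\end{align*}
A minimizer $\F$ is a \emph{worst case} at $\p$. An admissible profile is an \emph{$\eta$-equilibrium} if no user $q$ can increase $W_q$ by more than $\eta$ by changing its own allocation. A \emph{robust-optimization equilibrium} (RE) is a $0$-equilibrium. Each $W_q$ is continuous, and concave in $\p_q$, so an RE exists \cite{Rosen}.

\subsection{Robust Waterfilling Solution}
For fixed $\F$, the derivative of $R_q$ in $p_q(k)$ is $1/\Lambda_q(k)$. Hence $\p_q\in\mathcal{P}_q$ maximizes $R_q$ if and only if
\begin{equation}\label{eq:WF}
p_q(k)>0,\ \ p_q(j)<p_q^{\max}(j)\ \Longrightarrow\ \Lambda_q(k)\le\Lambda_q(j).
\end{equation}
We use the following standard facts in place of a closed-form best response.

\begin{lemma}\label{lem:BR}
Fix the allocations of the users other than $q$.
\begin{enumerate}
\item The best response of user $q$ is unique. Suppose that the levels at frequencies with positive mask are at most $C$ for all $\p_q\in\mathcal{P}_q$ and $\F\in\U_q$. Then any allocation whose payoff is within $\eta$ of the optimum is within distance $C\sqrt{2\eta}$ of the best response.
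\item If \eqref{eq:WF} holds for some worst case at $\p$, then $\p_q$ is the best response.
\item If $\U_q$ is convex, the converse of 2) holds. Moreover, $\F$ is then a worst case if and only if it maximizes $\langle\g,\cdot\rangle$ on $\U_q$, where
\begin{equation}\label{eq:g}
g_r(k)=\frac{p_r(k)\,p_q(k)}{\Phi_q(k)\Lambda_q(k)}
\end{equation}
is evaluated at $\F$.
\end{enumerate}
\end{lemma}
\begin{proof}
The Hessian of $R_q$ in $\p_q$ is diagonal with entries $-\Lambda_q(k)^{-2}$. Thus $W_q$ is a minimum of $C^{-2}$-strongly concave functions on $\mathcal{P}_q$, and is itself $C^{-2}$-strongly concave. This gives 1). For 2), every $\x\in\mathcal{P}_q$ satisfies
\[
W_q(\x,\p_{-q})\le R_q((\x,\p_{-q}),\F)\le R_q(\p,\F)=W_q(\p).
\]
For 3), $R_q$ is convex in $\F$ with gradient $-\g$, and the minimax theorem provides a saddle point.
\end{proof}

\section{Robust-Optimization Equilibrium}\label{sec:RE}
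Let $\Sbar$ be the $Q\times Q$ matrix with zero diagonal and
\[
[\Sbar]_{qr}=\max_{\F\in\U_q}\max_kF_{rq}(k),\qquad r\ne q .
\]
Call the sets \emph{nondegenerate} if $\max_{\F\in\U_q}F_{rq}(k)>0$ for all $r\ne q$ and all $k$.

\begin{thrm}\label{th:main}
Let $\U_1,\dots,\U_Q$ be compact uncertainty sets.
\begin{enumerate}
\item Suppose that every set is separable and $\rho(\Sbar)<1$. Then, for all noise levels, budgets and masks, the RE is unique and totally asynchronous best-response iteration converges to it.
\item Suppose that the sets are nondegenerate and at least one is not separable. Then there are noise levels, budgets and masks for which the game has at least two REs and simultaneous best-response iteration has an orbit of period two.
\end{enumerate}
\end{thrm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For \eqref{eq:sep}, we have $\Sbar=\mathbf{S}^{max}+\mathbf{E}$ in the notation of \cite{AALC}, with maxima taken over all frequencies.\footnote{The contraction estimate \cite[Lemma~3]{AALC} yields the condition $\rho(\mathbf{S}^{max}+\mathbf{E})<1$, while \cite[Theorem~1]{AALC} states $\rho(\mathbf{S}^{max})+\rho(\mathbf{E})<1$. The two differ in general. They agree for the games constructed in Theorems~\ref{th:poa}--\ref{th:two}, where $\mathbf{S}^{max}$ is a multiple of $\mathbf{E}$.} Part 2) makes no assumption on the size of the gains, so we obtain a characterization.

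\begin{corr}\label{cor:iff}
For nondegenerate compact sets, the following are equivalent:
\begin{enumerate}
\item every $\U_q$ is separable;
\item for some $\lambda>0$, the game with sets $\lambda\U_q$ has a unique RE for all noise levels, budgets and masks;
\item for some $\lambda>0$, simultaneous best-response iteration with sets $\lambda\U_q$ converges from every initial profile, for all noise levels, budgets and masks.
\end{enumerate}
\end{corr}
\begin{proof}
Scaling preserves separability and nondegeneracy, and multiplies $\rho(\Sbar)$ by $\lambda$.
\end{proof}

The mechanism behind part 2) of the theorem is as follows. With a non-separable set, the worst case must choose between frequencies. At a frequency with very low noise, a tiny interfering power is enough to attract it. This lowers the interference that the victim expects elsewhere, and the victim moves far more power than the interferer did. Any nonzero gain in the reverse direction then closes a positive feedback loop. The proof must also prevent the interferer's own worst case from cancelling this feedback.

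\begin{Remark}
For $N\ge2$, the following sets are not separable, because no element maximizes both $F_{rq}(1)$ and $F_{rq}(2)$.
\begin{itemize}
\item The joint sphere with $\epsilon>0$. Maximizing one gain takes the whole error budget.
\item Any full-dimensional ellipsoid. Each boundary point has only one outward normal direction.
\item The gains produced by an error of norm at most $\epsilon>0$ in the first $L\ge2$ taps of a cross impulse response. To maximize the gain at frequency $k$, the error must be a nonzero multiple of $(e^{2\pi\mathrm{i}km/N})_{m=0}^{L-1}$. These vectors are not parallel for $k=1,2$.
\end{itemize}
\end{Remark}

\begin{Remark}
Nondegeneracy cannot simply be dropped: if $Q=2$ and $\U_2=\{\mathbf{0}\}$, the RE is unique for every $\U_1$. Also, the corollary concerns guarantees that are uniform in the noise, budgets and masks, as in \cite{AALC}. It does not exclude conditions that depend on these data.
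\end{Remark}

\section{Efficiency at the Equilibrium -- Two-User Case}\label{sec:eff}
The general construction uses masks. The next example needs none. Let $Q=N=2$ and $P_1=P_2=1$, and let all nominal cross gains equal $f\ge0$. Let $\epsilon>0$ satisfy $f+\epsilon<1$. The noise levels are $(s,s')$ for user 1 and $(s',s)$ for user 2, where
\[
s>0,\qquad s'=1+s-f-c\epsilon,\qquad c\in[3/4,1].
\]
The sum-rate is $W_1+W_2$. The price of anarchy (stability) is the maximum sum-rate divided by the smallest (largest) sum-rate of an RE.

\begin{thrm}\label{th:poa}
In this system, the frequency-division profile $\p_1=(1,0)$, $\p_2=(0,1)$ is the unique RE under \eqref{eq:sep} and is also an RE under \eqref{eq:joint}. Its sum-rate is $2\log(1+1/s)$. Under \eqref{eq:joint} there is another RE, whose sum-rate is at most
\[
2\log\Big(1+\frac{71}{\epsilon^2}\Big)+2\log\Big(1+\frac1{1-f-\epsilon}\Big).
\]
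As $s\to0$ with $f,\epsilon,c$ fixed, the price of anarchy tends to one under \eqref{eq:sep}. Under \eqref{eq:joint} it tends to infinity, while the price of stability tends to one.
\end{thrm}
\begin{proof}
See Appendix~\ref{app:poa}.
\end{proof}

It was observed in \cite{AALC} that more uncertainty can improve the equilibrium. Here, enlarging a disc to its circumscribed square improves the worst equilibrium by an unbounded factor.

\section{Complexity of Computing the Equilibrium}\label{sec:comp}
Call a game \emph{normalized} if all noise levels are at least one, and every admissible profile satisfies $\sum_{r\ne q}p_r(k)^2\le1$ wherever $p_q^{\max}(k)>0$. In computational statements, all data are rational.

\subsection{Many Users with Joint Spheres}
\begin{thrm}\label{th:sphere}
Consider normalized games with the joint spheres \eqref{eq:joint} of radius $\epsilon\in(0,1]$.
\begin{enumerate}
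\item Every Nash equilibrium of the nominal game is an $\epsilon^2/2$-equilibrium.
\item Finding a $2^{-46}\epsilon^2$-equilibrium is PPAD-hard, even when all nominal cross gains are zero. This holds for every fixed $\epsilon$, and for every $\epsilon=\epsilon(Q)$ computable in time polynomial in $Q$.
\end{enumerate}
\end{thrm}
\begin{proof}
See Appendix~\ref{app:sphere}.
\end{proof}

With zero nominal cross gains, the nominal equilibrium consists of $Q$ single-user waterfillings. So no efficient algorithm beats the guarantee of ignoring interference by more than a constant factor, unless PPAD is solvable in polynomial time. This includes radii such as $\epsilon=1/(2Q)$, for which the algorithm of \cite{AALC} is a contraction with modulus below $1/2$ under \eqref{eq:sep}.

\subsection{Two Users with Ellipsoids}
\begin{thrm}\label{th:two}
Fix $\epsilon\in(0,1/2)$ and $\kappa\in(0,1/4]$. Consider normalized two-user games with $N=2n$ frequencies and
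\[
\U_q=\{\F:(\F-\epsilon\mathbf{1})^T\Sg_q^{-1}(\F-\epsilon\mathbf{1})\le\epsilon^2\},
\]
where $\Sg_q$ is symmetric with eigenvalues in $[1-2\kappa,1]$. Finding an $\eta$-equilibrium is PPAD-hard for $\eta=\frac18\big(\kappa\epsilon/(32n^2)\big)^6$.
\end{thrm}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

All gains in these sets lie in $[0,2\epsilon]$. In \cite{AALC}, channel information is private and the users exchange only power vectors. With coupled uncertainty, they may have to exchange almost as many bits as $\Sg_q$ has entries.

\begin{corr}
In the setting of Theorem~\ref{th:two}, suppose that each user knows only its own ellipsoid. Any randomized protocol that reaches an $\eta$-equilibrium with probability at least $2/3$ exchanges at least $N^{2-o(1)}$ bits in the worst case.
\end{corr}
\begin{proof}
There is a constant $\delta>0$ such that finding a $\delta$-approximate Nash equilibrium of an $n\times n$ game with entries in $[0,1]$ takes $n^{2-o(1)}$ bits of randomized communication, when each player knows only its own matrix \cite{GR}. In Appendix~\ref{app:two}, each player builds its ellipsoid from its own matrix and reads its mixed strategy from its own allocation. Exchanging the rounded strategies takes only $O(n\log n)$ further bits.
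\end{proof}

\section{Conclusions}\label{sec:concl}
Among nondegenerate compact uncertainty sets, separability is necessary and sufficient for weak interference to guarantee uniqueness and convergence for all noise levels, budgets and masks. Already for a small joint sphere, equilibria can differ without bound in sum-rate and can be hard to compute. A designer can restore the guarantee by replacing each set with the product of its per-frequency projections, which leaves $\Sbar$ unchanged. We have not determined whether masks can always be avoided in Theorem~\ref{th:main}, or the best constant in Theorem~\ref{th:sphere}.

\appendices
\section{Proof of Theorem~\ref{th:main}}\label{app:main}
\subsection{Separable Sets}
We follow \cite{SPB,AALC}. By separability, $W_q$ is the rate against the interference $\bar I_q(k;\p)$. By \eqref{eq:WF}, the best response $\mathrm{B}_q(\p)$ is the Euclidean projection of $(-\sigma_q^2(k)-\bar I_q(k;\p))_k$ onto $\mathcal{P}_q$. We have
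\[
|\bar I_q(k;\p)-\bar I_q(k;\p')|\le\textstyle\sum_r[\Sbar]_{qr}|p_r(k)-p'_r(k)|.
\]
Projections are nonexpansive, so
\[
\|\mathrm{B}_q(\p)-\mathrm{B}_q(\p')\|\le\textstyle\sum_r[\Sbar]_{qr}\|\p_r-\p_r'\|.
\]
If $\rho(\Sbar)<1$, the best-response map is therefore a contraction in a weighted block-maximum norm. Such a map has one fixed point, and its totally asynchronous iteration converges \cite[Ch.~6]{BT}.

\subsection{Non-Separable Sets}
\subsubsection*{Step 1: A minimal conflict}
A pair $(q,\y)$ with $\y\in\mathbb{R}_+^{Q\times N}$ is a \emph{conflict} if no $\F\in\U_q$ attains $\bar I_q(j;\y)$ at all $j$ with $y_q(j)>0$. Since $I_q$ does not depend on $\y_q$, a non-separable set gives a conflict. Among all conflicts of all users, choose one in which $\y$ has the fewest positive entries. Relabel so that $q=1$, and let $K$ be the support of $\y_1$.

Clearly $|K|\ge2$. By minimality, $\y$ vanishes outside $K$, and every frequency in $K$ carries power from another user. Choose distinct $k,l\in K$ and put $J=K\setminus\{k,l\}$. Relabel so that $y_2(l)>0$. We may assume that $y_1(j)=1$ on $K$. After scaling the other users' powers by a common factor, we may also assume that $y_2(l)=1$.

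Write $I(j;\F)=I_1(j;\F,\y)$ and $\bar I(j)=\bar I_1(j;\y)$, and put $M=4+\max_j\bar I(j)$. Let $\U^*$ be the set of $\F\in\U_1$ that attain $\bar I(j)$ at every $j\in K\setminus\{k\}$. It is compact, and it is nonempty by minimality (delete the entry $y_1(k)$). Because $(1,\y)$ is a conflict,
\[
\gamma=\tfrac15\Big(\bar I(k)-\max_{\F\in\U^*}I(k;\F)\Big)>0 .
\]
The minimizers on $\U_1$ of
\[
\Psi(\F)=-\log(1+I(l;\F))+\sum_{j\in J}\log\Big(1+\frac1{1+I(j;\F)}\Big)
\]
are exactly the points of $\U^*$. By compactness, there is $\beta>0$ such that, on $\U_1$,
\begin{equation}\label{eq:gap}
\Psi(\F)\le\min\Psi+\beta\ \Longrightarrow\ I(k;\F)\le\bar I(k)-4\gamma .
\end{equation}

\subsubsection*{Step 2: Choosing a scale}
We look for a scale at which the worst case of user 2 cannot cancel the feedback. On $\U_2$, put
\[
Y(\F)=\textstyle\sum_{r\ge3}F_{r2}(k)y_r(k),\qquad f=\max F_{12}(k).
\]
Nondegeneracy gives $f>0$. For $n\ge1$, let $t_n=1/(\gamma n)$. Let $\V_n$ be the compact set of $\F\in\U_2$ that simultaneously maximize $F_{12}(k)+t_nY(\F)$ and every $I_2(j;\F,\y)$ with $j\in J$ and $y_2(j)>0$.

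To see that $\V_n$ is nonempty, take the profile that agrees with $\y$ on $J$, has powers $(1,1,t_ny_3(k),\dots,t_ny_Q(k))$ at $k$, and vanishes elsewhere. Compared with $\y$, it loses at least two positive entries at $l$ and gains at most one at $k$. It is therefore not a conflict for user 2.

Let $L_n=\max_{\F\in\V_n}F_{12}(l)$. This sequence is bounded and the harmonic series diverges. Hence infinitely many $n$ satisfy
\begin{equation}\label{eq:harm}
M(L_{n+1}-L_n)\le f/(4n).
\end{equation}
Fix such an $n$, large enough that $t=t_n$ satisfies $t\le1$, $t\bar I(k)\le\beta$ and $t\max Y\le f/2$. Put $\delta=1/n$. Then
\begin{equation}\label{eq:scale}
\delta=\gamma t,\qquad t/(1+\delta)=t_{n+1}.
\end{equation}
The function $h(x)=\max_{\F\in\U_2}\big(xF_{12}(k)+tY(\F)\big)$ is convex, with $h(0)\le f/2$ and $h(1)\ge f$. Thus $h(1+\delta)-h(1)\ge f\delta/2$. Together with \eqref{eq:harm}, this gives
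\begin{equation}\label{eq:D}
D_1:=ML_{n+1}-h(1+\delta)\ <\ ML_n-h(1)=:D_0 .
\end{equation}

\subsubsection*{Step 3: The game}
Let $\tau\in(0,1/4]$. All limits below are taken as $\tau\to0$, with the preceding choices fixed. For $a,b\in\{0,1\}$, let $\p^{ab}$ agree with $\y$ on $J$, vanish outside $K$, and take the following values at $k$ and $l$:
\[
\begin{array}{c|cc}
\text{user}&k&l\\\hline
1&1+a\delta&M-a\delta\\
2&ty_2(k)+\sqrt\tau-b\tau&b\tau\\
r\ge3&ty_r(k)&\tau y_r(l)+\tau^2
\end{array}
\]
Each user's total power is positive and independent of $a$ and $b$. Take this total as its budget. Set each mask to the largest corresponding entry of the four profiles, except that the masks of users $r\ge3$ at $l$ are twice that entry.

In each profile, each user is then below its mask at exactly one frequency. By \eqref{eq:WF} and Lemma~\ref{lem:BR}, the user is playing its best response if, for some worst case, that frequency has the highest level among those with positive mask.

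All noise levels equal one, with the following exceptions. For user 1,
\[
\sigma_1^2(l)=\tau,\qquad\sigma_1^2(k)=M-1-t\bar I(k)+\delta\ge1 .
\]
For user 2, choose $\sigma_2^2(k)$ and $\sigma_2^2(l)$ independently of $\tau$, larger than all its possible levels on $J$, and such that
\[
D:=\sigma_2^2(k)+ty_2(k)-\sigma_2^2(l)\in(D_1,D_0).
\]
This is possible by \eqref{eq:D}. For $r\ge3$, choose $\sigma_r^2(l)$ larger than all possible levels of user $r$ on $J\cup\{k\}$ in the four profiles. Users $r\ge3$ then play best responses in all four profiles.

\subsubsection*{Step 4: User 1}
Its levels on $J$ are at most $M-2$, and $\Lambda_1(l)\to M-a\delta\ge M-1$. It remains to compare $k$ with $l$. Let $\Psi_1=\Psi$, and let $\Psi_0$ be defined like $\Psi$ with $y_2(l)$ replaced by zero. Uniformly on $\U_1$, the function $R_1(\p^{ab},\F)-\log((M-a\delta)/\tau)$ converges to
\[
G_{ab}(\F)=\Psi_b(\F)+\log\Big(1+\frac{1+a\delta}{\sigma_1^2(k)+tI(k;\F)}\Big).
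\]
So every limit point of worst cases minimizes $G_{ab}$.

Consider $\p^{00}$. Deleting $y_2(l)$ removes the conflict, so all terms of $G_{00}$ have a common minimizer. Every minimizer therefore has $I(k;\F)=\bar I(k)$. Hence $\Lambda_1(k)\to M+\delta$ while $\Lambda_1(l)\to M$. For small $\tau$, the unsaturated frequency $k$ has the highest level.

Consider $\p^{11}$. Since $\sigma_1^2(k)\ge1$, the last term of $G_{11}$ varies by at most $t\bar I(k)\le\beta$ over $\U_1$. Thus \eqref{eq:gap} applies to every minimizer. Using $\gamma t=\delta$, we obtain
\[
\limsup\Lambda_1(k)\le M-2\delta<M-\delta=\lim\Lambda_1(l).
\]
For small $\tau$, the unsaturated frequency $l$ has the highest level.

\subsubsection*{Step 5: User 2}
At $\p^{00}$, user 2 has no power at $l$, so every point of $\V_n$ is a worst case. Choose one with $F_{12}(l)=L_n$. Then
\[
\Lambda_2(l)-\Lambda_2(k)\to D_0-D>0 .
\]
For small $\tau$, the unsaturated frequency $l$ has the highest level.

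At $\p^{11}$, compare a worst case $\F^\tau$ with a fixed $\F'\in\V_{n+1}$. By \eqref{eq:scale}, $\F'$ maximizes the interference at every frequency other than $l$ that user 2 occupies. The rate at $l$ lies in $[0,\tau/\sigma_2^2(l)]$. So, at each other occupied frequency, the rate under $\F^\tau$ exceeds its minimum by $O(\tau)$.

At those frequencies, user 2 has power at least $\sqrt\tau/2$ and bounded levels. Its rate therefore decreases with the interference at a slope of at least a constant times $\sqrt\tau$. It follows that $\F^\tau$ attains each maximal interference up to $O(\sqrt\tau)$. These interference functions do not depend on $\tau$, so every limit point of $\F^\tau$ lies in $\V_{n+1}$. Hence
\[
\limsup\big(\Lambda_2(l)-\Lambda_2(k)\big)\le D_1-D<0 .
\]
For small $\tau$, the unsaturated frequency $k$ has the highest level.

\subsubsection*{Step 6: Conclusion}
For small $\tau$, both $\p^{00}$ and $\p^{11}$ are REs. Best responses are unique and depend only on the other users' powers. So at any $\p^{ab}$, user 1 responds by setting $a$ to $b$, user 2 responds by setting $b$ to $a$, and the others do not move. Simultaneous updates interchange $\p^{01}$ and $\p^{10}$. \qed

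\section{Proof of Theorem~\ref{th:poa}}\label{app:poa}
By symmetry, we check only user 1. At the frequency-division profile, every channel is a worst case. The channel $(f,f+\epsilon)$ belongs to both uncertainty sets and gives levels $1+s$ and $s'+f+\epsilon\ge1+s$. By Lemma~\ref{lem:BR}, the profile is an RE in both models. Under \eqref{eq:sep} it is unique, since $\rho(\Sbar)=f+\epsilon<1$.

Under \eqref{eq:joint}, consider $\p_1=(1-x,x)$ and $\p_2=(x,1-x)$ with $0\le x\le1/2$. For the error $(\Delta_1,\Delta_2)=\epsilon(\cos\phi,\sin\phi)$, we have
\begin{align*}
\Phi(1)&=s+(f+\Delta_1)x,\\
\Phi(2)&=s'+(f+\Delta_2)(1-x).
\end{align*}
The quantity $\Delta_2\Phi(2)-\Delta_1\Phi(1)$ is strictly increasing in $\phi\in[0,\pi/4]$. It is negative at $0$, and it is positive at $\pi/4$ because $s'>s$. It therefore has a unique zero $\phi(x)$, which is continuous in $x$. At this zero, $\Delta_2<\epsilon/\sqrt2<\Delta_1$, and consequently $\Phi(2)>\Phi(1)$.

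With this error, the level difference $G(x)=\Lambda_1(2)-\Lambda_1(1)$ satisfies
\begin{align*}
G(x)&=-c\epsilon+2(1-f)x+\Delta_2(1-x)-\Delta_1x\\
&\le2x-(3/4-1/\sqrt2)\epsilon .
\end{align*}
Thus $G(\epsilon/50)<0$, whereas $G(1/2)=\Phi(2)-\Phi(1)>0$. Choose $x\in(\epsilon/50,1/2)$ with $G(x)=0$, and let $\mu$ be the common level. By \eqref{eq:g}, $g(k)=x(1-x)/(\mu\Phi(k))$, so $\g$ is a positive multiple of $(\Delta_1,\Delta_2)$. By Lemma~\ref{lem:BR}, this error is a worst case and the profile is an RE.

The bound on its sum-rate follows from $\Phi(1)\ge\Delta_1x\ge\epsilon^2/71$ and $\Phi(2)\ge s'\ge1-f-\epsilon$. Finally, no profile has sum-rate above $2\log(1+1/s)+2\log(1+1/s')$. This gives the three limits. \qed

\section{Proof of Theorem~\ref{th:sphere}}\label{app:sphere}
\subsection{Upper Bound}
Let $\p$ be a nominal equilibrium, and fix a user $q$. Let $\Lambda_k$ and $\Lambda'_k$ be its levels at $\p$ under the nominal channel and under a worst case, respectively. Sums below run over frequencies with positive mask.

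For any admissible change $\mathbf{d}$ of $\p_q$, nominal optimality gives $\sum_kd_k/\Lambda_k\le0$. Evaluating the deviation at the same worst case shows that the gain in $W_q$ is at most
\[
\sum_k\Big[\log\Big(1+\frac{d_k}{\Lambda'_k}\Big)-\frac{d_k}{\Lambda_k}\Big]
\le\sum_k\Big[\log\frac{\Lambda_k}{\Lambda'_k}-1+\frac{\Lambda'_k}{\Lambda_k}\Big].
\]
Here each term has been maximized over $d_k$. All levels are at least one, so Taylor's theorem bounds the right side by $\frac12\sum_k(\Lambda'_k-\Lambda_k)^2$. By normalization and the Cauchy--Schwarz inequality, this is at most $\frac12\sum_{k,r}|\Delta F_{rq}(k)|^2\le\epsilon^2/2$.

\subsection{Lower Bound}
\subsubsection*{The source problem}
A Pure-Circuit instance consists of nodes and gates. The nodes of a gate are distinct, and every node is the output of exactly one gate. The task is to give each node a value in $\{0,1,\bot\}$ subject to two rules.
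\begin{itemize}
\item A NOT gate (one input) or a NOR gate (two inputs) has output $1$ if all its inputs are $0$, and output $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{itemize}
This problem is PPAD-complete even when every node is the input of exactly one gate \cite[Corollary~2.3]{DFHM}.

Replace each PURIFY gate by a NOT gate followed by an inverting version of PURIFY. It then suffices to enforce the following for gates with one or two inputs and one or two outputs:
\begin{itemize}
\item[(G1)] If all inputs are $0$, all outputs are $1$.
\item[(G2)] If some input is $1$, all outputs are $0$.
\item[(G3)] At most one output is $\bot$.
\end{itemize}

\subsubsection*{The game}
Put $M=64$ and $\tau=\epsilon/16$. Create one frequency for each node. For each gate, create a \emph{gate user}, a \emph{beacon user} and a \emph{reference frequency}. The beacon has noise one, budget one, mask two at the reference frequency and mask zero elsewhere. Its allocation is thus fixed. A gate user with $m$ inputs and $d$ outputs has budget $m/16+(d+1)\tau$ and the following data:
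\[
\begin{array}{l|cc}
\text{frequency}&\text{noise}&\text{mask}\\\hline
\text{each input}&1&1/16\\
\text{first output}&M+\epsilon/3&\tau\\
\text{second output, if any}&M+\epsilon/2&\tau\\
\text{reference}&M&1\\
\text{all others}&1&0
\end{array}
\]
All nominal cross gains are zero. Exactly two users have a positive mask at each frequency, and no budget exceeds one, so the game is normalized.

Let $\p$ be a $2^{-46}\epsilon^2$-equilibrium. For each node, let $y$ be the power placed on its frequency by the gate that outputs it. Assign the value $0$ if $y\le\tau/M^2$, the value $1$ if $y\ge\tau/2$, and $\bot$ otherwise.

\subsubsection*{Verification}
Fix a gate user $q$. Let $\x$ be its exact best response to $\p_{-q}$, with a worst case as in part 3) of Lemma~\ref{lem:BR}. Its levels at frequencies with positive mask never exceed $66$, so
\begin{equation}\label{eq:close}
\|\p_q-\x\|\le66\sqrt{2^{-45}}\,\epsilon\le2^{-16}\epsilon=\tau/M^2 .
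\end{equation}
Its input levels are below two, while its output and reference levels are at least $M$. By \eqref{eq:WF}, $\x$ fills the inputs to their masks. The reference power therefore lies in $[\tau,3\tau]$.

Let $\mu$ be the reference level. By \eqref{eq:WF}, an output is full if its level is below $\mu$, and empty if its level is above $\mu$. The interference at an output is at most $\epsilon/16$. Thus the first and second output levels lie in the disjoint intervals
\begin{equation}\label{eq:int}
\big[M+\tfrac{\epsilon}{3},\,M+\tfrac{11\epsilon}{24}\big],\qquad
\big[M+\tfrac{\epsilon}{2},\,M+\tfrac{5\epsilon}{8}\big].
\end{equation}
At most one output is therefore partly filled. With \eqref{eq:close}, this proves (G3).

Let $A$ be the entry of \eqref{eq:g} that belongs to the beacon, and let $Z$ be the norm of the remaining entries. Then
\[
\tau/(2M^2)\le A\le3\tau/M^2 .
\]
Each output contributes one entry, which is at most $\tau/(16M^2)$. An input carrying power $y$ from the preceding gate contributes one entry in $[y/64,y/16]$. All other entries vanish. The worst case is $\epsilon\g/\|\g\|$, so the interference at the reference frequency is $\epsilon A/\sqrt{A^2+Z^2}$.

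If all inputs have value $0$, at most four entries contribute to $Z$, and each is at most $\tau/(16M^2)$. Then $Z\le A$, so $\mu\ge M+\epsilon/\sqrt2>M+5\epsilon/8$. By \eqref{eq:int}, all outputs of $\x$ are full. With \eqref{eq:close}, this proves (G1).

If some input has value $1$, then $Z\ge\tau/128\ge8A$. Hence $\mu\le M+\epsilon/8+3\tau<M+\epsilon/3$, and all outputs of $\x$ are empty. With \eqref{eq:close}, this proves (G2).

The construction and the decoding take time polynomial in the size of the circuit and the bit lengths of $\epsilon$ and $\p$. \qed

\section{Proof of Theorem~\ref{th:two}}\label{app:two}
Finding a $1/n$-approximate Nash equilibrium of an $n\times n$ bimatrix game with entries in $[0,1]$ is PPAD-complete \cite{CDT}. We write the game in terms of costs: $[\A_q]_{ij}\in[0,1]$ is the cost to player $q$ of action $i$ against action $j$.

Put $\tau=\kappa\epsilon/(32n^2)$, so that $\eta=\tau^6/8$. Split the frequencies into two blocks of size $n$, one for each user. User $q$ has budget $n+\tau$. On its own block it has noise $1/\tau$ and mask $\tau$. On the other block it has noise one and mask one. Listing its own block first, set
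\[
\Sg_q=(1-\kappa)\mathbf{I}+\frac\kappa n
\begin{bmatrix}\mathbf{0}&\A_q\\\A_q^T&\mathbf{0}\end{bmatrix}.
\]
This matrix is nonnegative, has row sums at most one, and has eigenvalues in $[1-2\kappa,1]$. The game is normalized, and all gains lie in $[0,1]$.

Let $\p$ be an $\eta$-equilibrium, and let $\x_q$ be the exact best response to $\p_{-q}$. All levels are at most $2/\tau$, so Lemma~\ref{lem:BR} gives $\|\p_q-\x_q\|\le\tau^2$. A user's levels on the other block are below three. Hence $\x_q$ fills that block and places total power $\tau$ on its own block. Write these own-block allocations as $\tau\mathbf{u}$ and $\tau\mathbf{v}$ for users 1 and 2, where $\mathbf{u}$ and $\mathbf{v}$ are probability vectors.

Take a worst case $\epsilon\mathbf{1}+\boldsymbol{\Delta}$ for $\x_1$ as in part 3) of Lemma~\ref{lem:BR}. On block 1, \eqref{eq:g} gives $0\le g(i)\le\tau^3$. On block 2, $g(j)=p_2(j)/(\Phi(\Phi+1))$ with $1\le\Phi\le1+\tau$, so $|g(j)-p_2(j)/2|\le\tau^2$. Therefore
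\[
\g=\frac\tau2\begin{bmatrix}\mathbf{0}\\\mathbf{v}\end{bmatrix}+\mathbf{e},
\qquad\|\mathbf{e}\|_\infty\le2\tau^2 .
\]
In particular, $\lambda=(\g^T\Sg_1\g)^{1/2}$ satisfies $0<\lambda\le\|\g\|\le\tau$. Maximizing $\langle\g,\cdot\rangle$ over the ellipsoid gives $\boldsymbol{\Delta}=\epsilon\Sg_1\g/\lambda$. For $i$ in block 1, it follows that
\begin{equation}\label{eq:Av}
\Big|\frac\lambda\epsilon\Delta_i-\frac{\kappa\tau}{2n}(\A_1\mathbf{v})_i\Big|\le2\tau^2 .
\end{equation}
Since $1-\tau^2\le p_2(i)\le1$, the level of $i$ is within $\tau$ of $1/\tau+\epsilon+\Delta_i$.

Suppose that $u_i>0$. Every other $i'$ in block 1 is then below its mask, so \eqref{eq:WF} gives $\Delta_i-\Delta_{i'}\le2\tau$. By \eqref{eq:Av},
\[
(\A_1\mathbf{v})_i-(\A_1\mathbf{v})_{i'}
\le\frac{2n}{\kappa\tau}\Big(\frac{2\tau^2}\epsilon+4\tau^2\Big)
\le\frac{8n\tau}{\kappa\epsilon}=\frac1{4n}.
\]
The same argument applies to user 2. Thus $(\mathbf{u},\mathbf{v})$ is a $1/(4n)$-approximate Nash equilibrium.

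To decode $\p$, rescale each user's own-block powers to sum to one. The resulting vectors are within $2n\tau$ of $\mathbf{u}$ and $\mathbf{v}$ in the $\ell_1$ norm. Each player's regret is then at most $1/(4n)+6n\tau\le1/n$. \qed

\end{document}
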